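# Exact Approximation Rates for Randomized Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized mixture model (MM) draws the locations and scales of its $n$ components at random and fits only their weights. Nguyen, Wang, and McLachlan proved that such models are universal approximators, by a Monte Carlo argument. We keep their sampling scheme and determine the exact approximation rates, with weights in the unit simplex, for every smooth and rapidly decreasing hump-shaped kernel. For $\beta$-Hölder densities that are bounded below on a compact subset of $\mathbb R^d$, the rates on that set are $n^{-\beta/d}$ in $\mathcal L_p$ and $n^{-2\beta/d}$ in Kullback-Leibler divergence, for every $\beta>0$. For compactly supported densities with arbitrary zero sets, they are $n^{-\min\{\beta,2+1/p\}/d}$ and $n^{-\min\{\beta,3\}/d}$. No logarithmic factor is lost, and no target-independent choice of locations and scales does better. We also show that maximum likelihood estimation of the weights attains the minimax Hellinger rate, for every $\beta$ in the first setting and for $\beta\le3$ in the second.

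**Keywords:** Approximation rates; Density estimation; Mixture models; Random vector functional-link networks

## 1 Introduction

Randomized neural networks sample their hidden parameters and train only their output weights. The random vector functional-link network of [12] is a standard example. Its analog for probability density functions (PDFs) is the randomized mixture model (MM) of [18], whose log-likelihood is concave in the only parameters that are fitted. This article asks how much accuracy is given up for that convenience.

Most quantitative results on randomized networks, such as those of [9] and [15], rest on Monte Carlo averaging. Optimal Sobolev exponents for random sigmoidal networks were recently obtained in [8], with logarithmic oversampling and with signed weights that may grow polynomially. Such weights are not available in an MM. Positive weights on random nodes are studied in [11] and [16], for quadrature in a fixed reproducing kernel Hilbert space.

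More is known when the components may be chosen with knowledge of the target. For general kernels, [17] obtains the $\mathcal L_2$ rate $n^{-\beta/(2\beta+d)}$ under Sobolev smoothness $\beta\le1$. For Gaussian-type kernels, [13] and [19] exploit smoothness of every order, up to logarithmic factors, under conditions that bound the derivatives of the target relative to the target itself.

Let $\mathcal D(\mathbb R^d)$ be the class of continuous PDFs on $\mathbb R^d$. A PDF $\phi\in\mathcal D(\mathbb R)$ is *hump-shaped* if it is even and nonincreasing on $\mathbb R_+$. For $w\in\mathbb R_+^d$, put $\Phi_w(x)=\prod_{j=1}^dw_j\phi(w_jx_j)$. Let $\mathbb X$ be a compact set with nonempty interior, contained in the interior of a compact set $\mathbb K$. Let $p_Y$ be a PDF on $\mathbb K$ with $p_Y\ge p_0>0$. The scheme of [18] draws, independently for $i=1,\dots,n$,

$$W_i\sim\mathrm{Uniform}([0,\omega]^d),\qquad Y_i\sim p_Y,\qquad \psi_i=\Phi_{W_i}(\cdot-Y_i),\tag{1}$$

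with $W_i$ independent of $Y_i$. The main result of that article can be put as follows.

**Theorem 1** ([18, Thm. 3]). *Let $f$ be bounded and continuous, and let*

$$f_\omega(x)=\omega^{-d}\int_{[0,\omega]^d}\int_{\mathbb K}\Phi_w(x-y)f(y)\,dy\,dw.$$

*Then $f_\omega\to f$ uniformly on $\mathbb X$ as $\omega\to\infty$. For fixed $\omega$, the sum $n^{-1}\sum_i[f(Y_i)/p_Y(Y_i)]\psi_i$ converges to $f_\omega$ in mean square in $\mathcal L_2(\mathbb X)$ as $n\to\infty$.*

The second limit has the Monte Carlo rate $n^{-1/2}$, and the sum need not be a PDF. A Kullback-Leibler (KL) version for targets that are bounded below is given in [18, Cor. 2]. Estimation with a growing number of components is left there as an open problem.

We show that, for smooth kernels, the same random components give the best possible rates when their weights are chosen jointly from the simplex. We also solve the estimation problem. The main difficulty is that (1), with $n$ proportional to $\omega^d$, supplies on average only boundedly many components per kernel width at each scale. Every scale therefore has gaps, and nonnegative weights cannot cancel an overshoot. Our construction always stays below its target and passes what it misses to the next scale.

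Several ingredients have precedents. Residual correction across scales is familiar from [7]. Expanding the target in a multiscale system and then replacing each term by kernels is the strategy of [10]. Correcting a mixing density by its derivatives is taken from [13] and [19]. That nonnegative coefficients can limit the order of approximation was shown for splines in [5]. To our knowledge, the one-sided random construction and the resulting rates for (1) are new.

Section 2 contains the approximation results, Section 3 treats density estimation, and Section 4 concludes.

## 2 Main Results

From now on, $\phi$ is a hump-shaped PDF in the Schwartz class. The normal, logistic, and hyperbolic secant PDFs qualify, as do smooth compactly supported bumps. No condition is placed on the zeros of the Fourier transform of $\phi$.

Write $Z_n=(W_i,Y_i)_{i\le n}$, let $\mathbb S_n$ be the unit simplex, and put $f_\alpha=\sum_i\alpha_i\psi_i$. Let $\|x\|$ be the maximum norm of a vector. Let $\|\cdot\|_{p,\mathbb A}$ be the $\mathcal L_p(\mathbb A)$ norm, and define

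$$\mathrm{KL}_{\mathbb A}(f,g)=\int_{\mathbb A}\Big(f\log\frac fg-f+g\Big),\qquad H^2_{\mathbb A}(f,g)=\int_{\mathbb A}(\sqrt f-\sqrt g)^2 .$$

The subscript is dropped when $\mathbb A=\mathbb R^d$. In that case $\mathrm{KL}$ is the usual divergence between PDFs. The terms $-f+g$ keep it nonnegative on proper subsets. The approximation errors are

$$e_{p,\mathbb A}(f)=\inf_{\alpha\in\mathbb S_n}\|f-f_\alpha\|_{p,\mathbb A},\qquad e_{\mathrm{KL},\mathbb A}(f)=\inf_{\alpha\in\mathbb S_n}\mathrm{KL}_{\mathbb A}(f,f_\alpha).$$

Let $\|f\|_{(\beta)}$ be the Hölder norm on $\mathbb R^d$. It is the largest of the supremum norms of $D^\nu f$ for $|\nu|<\beta$ and the Hölder constants of exponent $\beta-|\nu|$ of $D^\nu f$ for $|\nu|=\lceil\beta\rceil-1$. We consider two classes of targets:

$$\mathcal F_b=\{f\in\mathcal D(\mathbb R^d):\|f\|_{(\beta)}\le L,\ f\ge b\text{ on }\mathbb X\},$$

$$\mathcal G=\{f\in\mathcal D(\mathbb R^d):\|f\|_{(\beta)}\le L,\ f=0\text{ off }\mathbb X\}.$$

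Positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $\omega$, $Z_n$, or the particular target.

**Theorem 2.** *Let $\beta,L,b,a>0$ and $1\le p<\infty$. There are constants $\lambda,\omega_0,C$ with the following property. If $Z_n$ is sampled by (1), with $\omega\ge\omega_0$ and $n\ge\lambda\omega^d$, then there is an event $\mathcal E$ of probability at least $1-C\omega^{-a}$ such that:*

*(a) For targets that are bounded below,*

$$\mathbb E\sup_{f\in\mathcal F_b}e_{p,\mathbb X}(f)^p\le C\omega^{-p\beta},\qquad \mathbb E\Big[1_{\mathcal E}\sup_{f\in\mathcal F_b}e_{\mathrm{KL},\mathbb X}(f)\Big]\le C\omega^{-2\beta}.$$

*(b) For every $f\in\mathcal G$,*

$$\mathbb E\,e_{p,\mathbb R^d}(f)^p\le C\omega^{-p\min\{\beta,2+1/p\}},\qquad \mathbb E\big[1_{\mathcal E}\,e_{\mathrm{KL},\mathbb R^d}(f)\big]\le C\omega^{-\min\{\beta,3\}}.$$

*If $-\log\phi$ grows at most polynomially, then $1_{\mathcal E}$ can be omitted.*

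With $\omega=(n/\lambda)^{1/d}$, the theorem gives the rates in Table 1.

Table 1: Approximation rates of randomized MMs.

| Class | $\mathcal L_p$ error | KL divergence |
|---|---|---|
| $\mathcal F_b$ | $n^{-\beta/d}$ | $n^{-2\beta/d}$ |
| $\mathcal G$ | $n^{-\min\{\beta,\,2+1/p\}/d}$ | $n^{-\min\{\beta,\,3\}/d}$ |

**Theorem 3.** *Let $L$ be sufficiently large and $b$ sufficiently small. Let $Z_n$ have any distribution on $(\mathbb R_+^d\times\mathbb R^d)^n$, possibly a degenerate one. For each of the two classes, $\sup_f\mathbb E\,e_{p,\mathbb X}(f)$ and $\sup_f\mathbb E\,e_{\mathrm{KL},\mathbb X}(f)$ are at least $c$ times the corresponding entries of Table 1. The constant $c$ does not depend on the distribution.*

Two features of Theorem 2 cannot be removed in general. If $\phi$ has compact support, then the KL error can be infinite with positive probability, which explains $\mathcal E$. Also, $\lambda$ cannot be arbitrarily small. Take such a kernel, $d=1$, a bounded $p_Y$, and $n=\lceil\lambda\omega\rceil$. One component covers a given point with probability $O(\omega^{-1}\log\omega)$. The point is therefore left uncovered with probability at least $c\omega^{-C\lambda}$, and Part (a) fails if $C\lambda<p\beta$.

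Theorem 2 is proved in Sections 2.1–2.4, and Theorem 3 in Section 2.5.

### 2.1 Approximation from Below

Fix the integers $M=\lceil2\beta\rceil+2$ and $m=3M+1$, an even integer $\ell\ge m+2$, and $\kappa=d(\ell+1)$. Let $\mathcal C_n$ be the cone of nonnegative combinations of $\psi_1,\dots,\psi_n$. Call a strictly positive, $m$ times continuously differentiable function $F$ on $\mathbb R^d$ *$s$-regular* if

$$s^{|\nu|}|D^\nu F(y)|\le2F(x)(1+\|x-y\|/s)^\kappa\quad\text{for all }x,y\text{ and }|\nu|\le m.\tag{2}$$

This property is preserved by positive linear combinations and by decreasing $s$.

**Lemma 1.** *If (2) holds with $C_0$ in place of $2$, then $F$ is $cs$-regular, where $c$ depends only on $C_0$, $d$, and $\kappa$.*

*Proof.* Take $s=1$ and write $r=\|x-y\|$. For $|\nu|\ge1$, any $c\le1/C_0$ works. For $\nu=0$, the mean value theorem gives $F(y)\le2F(x)$ when $r\le c_1=(dC_02^\kappa)^{-1}$. For $r\ge c_1$ and small $c$,

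$$\frac{1+r/c}{1+r}\ge\frac{1+c_1/c}{1+c_1}\ge C_0 .\qquad\square$$

Given $s>0$, $R\ge4$, and an integer $T$, partition $\mathbb R^d$ into half-open grid cubes $Q$ of side $s$. Divide each parameter box $[R^2/s,2R^2/s]^d\times Q$ into $T^{2d}$ *cells* by cutting every edge into $T$ equal parts. Call $Q$ *full* if each of its cells contains some $(W_i,Y_i)$. Let $U_s$ be the union of the full cubes.

**Lemma 2.** *The constants $R$ and $T$ can be chosen so that the following holds for every $Z_n$ and $s$. For each $s$-regular $F$, there is a $G\in\mathcal C_n$ such that $F-G$ is $sR^{-3}$-regular and*

$$F(x)-G(x)\le2R^{-m}F(x)\quad\text{whenever }x+[-2s,2s]^d\subset U_s.$$

*Proof.* By dilation, take $s=1$. Put $\epsilon=R^{-m}$. In this proof, $C$ is independent of $R$ and $T$, and $R$ is taken sufficiently large.

*Cutoff.* Let $\theta$ be the convolution of the indicator of $\{x:x+[-1,1]^d\subset U_1\}$ with a fixed smooth PDF supported in $[-1,1]^d$. Then $0\le\theta\le1$, and the derivatives of $\theta$ are bounded by constants. It vanishes off $U_1$ and equals one when $x+[-2,2]^d\subset U_1$.

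Let $\chi=S(\theta)$, where $S$ is the distribution function of the $\mathrm{Beta}(m,m)$ law. Then $\chi\asymp\theta^m$ and $1-\chi\asymp(1-\theta)^m$. The chain rule and the inequality $u^{m-i}\le R^i(u^m+\epsilon)$, for $u\ge0$, give

$$|D^\nu\chi|\le C\min\{\theta,1-\theta\}^{m-|\nu|}\le CR^{|\nu|}(\min\{\chi,1-\chi\}+\epsilon)\tag{3}$$

for $1\le|\nu|\le m$. Hence $\Theta=(1-\epsilon)\chi F$ satisfies, for $|\nu|\le m$,

$$|D^\nu\Theta|\le CF\qquad\text{and}\qquad|D^\nu\Theta|\le CR^{|\nu|}(\Theta+\epsilon F).\tag{4}$$

*Continuous mixture.* Choose constants $\tau_\nu$, with $\tau_0=1$, such that $\sum_{|\nu|<m}\tau_\nu D^\nu\Phi_{(1,\dots,1)}$ has integral one and vanishing moments of orders $1,\dots,m-1$. They are obtained by expanding the reciprocal of the Fourier transform of $\Phi_{(1,\dots,1)}$ at zero. For $w\in[R^2,2R^2]^d$, put

$$\mu_w=\sum_{|\nu|<m}\tau_\nu w^{-\nu}D^\nu\Theta .$$

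Then $\Phi_w\star\mu_w$ is the convolution of $\Theta$ with the $w$-dilate of this higher-order kernel. Taylor's theorem, (2), the first bound in (4), and the decay of $\phi$ give

$$|D^\nu(\Phi_w\star\mu_w-\Theta)|\le CR^{2|\nu|-2m}F,\qquad|\nu|\le m.$$

For $|\nu|=m$, the two terms are simply bounded separately.

The second bound in (4) gives $\mu_w\ge\Theta-CR^{-1}(\Theta+\epsilon F)\ge-CR^{-1}\epsilon F$. Replacing $\mu_w$ by its positive part $\mu_w^+$ therefore changes $D^\nu(\Phi_w\star\mu_w)$ by at most $CR^{2|\nu|-1}\epsilon F$. Thus

$$\bar G(x)=R^{-2d}\int_{[R^2,2R^2]^d}\int_{U_1}\Phi_w(x-y)\mu_w^+(y)\,dy\,dw$$

satisfies $|D^\nu(\bar G-\Theta)|\le CR^{2|\nu|-1}\epsilon F$ for $|\nu|\le m$.

*Discretization.* Move the mixing mass of each cell to a sampled point in that cell. This defines $G\in\mathcal C_n$. Within a cell, $D^\nu\Phi_w(x-y)$ varies by at most $C_RT^{-1}(1+\|x-y\|)^{-\kappa-d-1}$, where $C_R$ depends on $R$. Also $\mu_w^+(y)\le CF(x)(1+\|x-y\|)^\kappa$. Choosing $T$ large in terms of $R$, we obtain

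$$|D^\nu(G-\Theta)|\le CR^{2|\nu|-1}\epsilon F,\qquad|\nu|\le m.\tag{5}$$

*Residual.* Write $F'=F-G=VF+(\Theta-G)$, where $V=\epsilon+(1-\epsilon)(1-\chi)$. By (3) and (5),

$$\tfrac12VF\le F'\le2VF,\qquad|D^\nu F'|\le CR^{2|\nu|}VF .$$

Since $V=\epsilon$ where $\theta=1$, the asserted inequality follows.

Finally, $V\asymp(R^{-1}+1-\theta)^m$. With $r=\|x-y\|$, this gives $V(y)\le CV(x)(1+R\min\{r,1\})^m$. Because $(1+R\min\{r,1\})(1+r)\le2(1+Rr)$ and $\kappa\ge m$,

$$R^{-2|\nu|}|D^\nu F'(y)|\le CF'(x)(1+R^2r)^\kappa .$$

By Lemma 1, $F'$ is $cR^{-2}$-regular, with $c$ independent of $R$. It is therefore $R^{-3}$-regular for large $R$. $\square$

Fix these values of $R$ and $T$. Fix also a compact set $\mathbb K_0$ whose interior contains $\mathbb X$, and $s_0\in(0,1]$, such that $\mathbb K_0+[-3s_0,3s_0]^d\subset\mathbb K$.

**Lemma 3.** *For every $q\ge1$, there is a $\lambda$ such that the following holds when $n\ge\lambda\omega^d$ and $0<s\le s_0$. There is a nonnegative random function $\xi_s$ with*

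$$[\mathbb E\,\xi_s(x)^q]^{1/q}\le C(\omega s)^{-M},\qquad x\in\mathbb K_0,$$

*such that every $s$-regular $F$ admits a $G\in\mathcal C_n$ for which $F-G$ is $\min\{s,(R\omega)^{-1}\}$-regular and $F-G\le\xi_sF$ on $\mathbb K_0$.*

*Proof.* Let $s^{(i)}=sR^{-3i}$, and let $I$ be the number of integers $i\ge0$ with $2R^2/s^{(i)}\le\omega$. Apply Lemma 2 at the scales $s^{(0)},\dots,s^{(I-1)}$, each time to the preceding residual. Let $G$ be the sum of the resulting elements of $\mathcal C_n$. The final residual is $s^{(I)}$-regular, and $s^{(I)}\ge\min\{s,(R\omega)^{-1}\}$.

Fix $x\in\mathbb K_0$. Let $A_i$ be the event that $x+[-2s^{(i)},2s^{(i)}]^d\not\subset U_{s^{(i)}}$. Residuals never increase, so we may take

$$\xi_s(x)=\prod_{i<I}\max\{2\epsilon,1_{A_i}\},\qquad\epsilon=R^{-m}.$$

On $A_i$, one of at most $5^dT^{2d}$ specified cells is empty. Each lies in $[0,\omega]^d\times\mathbb K$ and has volume $(R/T)^{2d}$, whatever the value of $i$. Cells at different scales are disjoint, since $R^3>2$. Disjoint cells of total probability $u$ are all empty with probability at most $e^{-nu}$. A union bound thus gives, for every set $\mathcal I$ of scales,

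$$\mathbb P\Big(\bigcap_{i\in\mathcal I}A_i\Big)\le\pi_\lambda^{|\mathcal I|},\qquad\pi_\lambda=5^dT^{2d}\exp\{-\lambda p_0(R/T)^{2d}\}.$$

Choose $\lambda$ so that $\pi_\lambda\le(2\epsilon)^q$. Expanding $\prod_i[(2\epsilon)^q+1_{A_i}]$ yields

$$\mathbb E\,\xi_s(x)^q\le[(2\epsilon)^q+\pi_\lambda]^I\le(4\epsilon)^{qI}\le R^{-3MqI}.$$

The definition of $I$ gives $R^{3I}>\omega s/(2R^2)$, which completes the proof. $\square$

### 2.2 A Nonnegative Multiscale Decomposition

Let $B_1$ be the centered cardinal B-spline of order $\ell$, and put $B(x)=\prod_iB_1(x_i)$ and $B_{j,k}(x)=B(2^jx-k)$ for $k\in\mathbb Z^d$. We use three standard facts; see [6] for the third.

- At each level $j$, the $B_{j,k}$ are nonnegative, are linearly independent, and sum to one.
- We have $B_{j,l}=\sum_k\mathsf A_{kl}B_{j+1,k}$. The matrix $\mathsf A$ is nonnegative, has unit row sums, and vanishes unless $\|k-2l\|\le\ell/2$. We call $l$ a *parent* of $k$ if $\mathsf A_{kl}>0$.
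- There are constants $\vartheta_\nu$, with $\vartheta_0=1$ and $\vartheta_\nu=0$ for $|\nu|=1$, such that every polynomial $g$ of degree less than $\ell$ equals $\sum_k[\sum_\nu\vartheta_\nu D^\nu g(k)]B_{0,k}$.

Put $\beta'=\min\{\beta,3\}$. Let $\Lambda(x)$ be the spectral norm of the Hessian of $f$ at $x$ if $\beta>2$, and let $\Lambda=0$ otherwise. For a constant $C_1$ that is fixed in the next proof, define

$$r_\delta=\delta^{\beta'}+\delta^2\Lambda\,1\{f\le C_1\delta^2\Lambda\}.$$

**Lemma 4.** *Let $f\ge0$ and $\|f\|_{(\beta)}\le L$. Then $f=\sum_{j\ge0}f_j$, where $f_j=\sum_ka_{j,k}B_{j,k}$ and all $a_{j,k}\ge0$. With $S_j=f_0+\dots+f_j$ and $\delta=2^{-j}$,*

$$\sup_{\|y-x\|\le\delta}(f-S_j)(y)\le Cr_\delta(x)\quad\text{for all }x.\tag{6}$$

*Moreover, $f-S_j\le C\delta^\beta$ at every point where $f\ge b/2$.*

*Proof.* Put $v_{j,k}=\sum_{|\nu|<\beta}\vartheta_\nu\delta^{|\nu|}D^\nu f(\delta k)$. For a polynomial of degree less than $\beta$, these are the exact B-spline coefficients at every level. Comparing $f$ with its local Taylor polynomials therefore gives

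$$\Big|f-\sum_kv_{j,k}B_{j,k}\Big|\le C\delta^\beta,\qquad|v_{j+1}-\mathsf Av_j|\le C\delta^\beta,$$

where the second bound is coordinatewise. Set $c_{j,k}=v_{j,k}-C_02^{-j\beta}$, with $C_0$ so large that $c_{j+1}\ge\mathsf Ac_j$.

Call $k$ *good* at level $j$ if $c_{j,l}\ge0$ whenever $\|l-k\|\le\ell$. Put $u_{j,k}=c_{j,k}$ for good $k$, and $u_{j,k}=0$ otherwise. We claim that $u_{j+1}\ge\mathsf Au_j$.

This is clear at an index with no good parent. Suppose that $k$ has a good parent $l$. If $\|k'-k\|\le\ell$ and $l'$ is a parent of $k'$, then $\|2l'-2l\|\le2\ell$, so $c_{j,l'}\ge0$. Hence $c_{j+1,k'}\ge0$, and $k$ is good. Since all parents of $k$ have nonnegative coefficients,

$$u_{j+1,k}=c_{j+1,k}\ge(\mathsf Ac_j)_k\ge(\mathsf Au_j)_k .$$

Take $a_0=u_0$ and $a_{j+1}=u_{j+1}-\mathsf Au_j$. Then $S_j=\sum_ku_{j,k}B_{j,k}$ is nondecreasing in $j$. Since $u_{j,k}\le f(\delta k)+o(1)$ uniformly in $k$, it follows that $S_j\le f$.

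If all B-splines of level $j$ that meet $x+[-\delta,\delta]^d$ have good indices, then $f-S_j\le C\delta^\beta$ on that cube. Otherwise, $c_{j,l}<0$ for some $z=\delta l$ within $2\ell\delta$ of $x$. As $v_{j,l}$ has no first-order terms, $f(z)\le C(\delta^2\Lambda(z)+\delta^{\beta'})$. For $\|y-x\|\le\delta$, nonnegativity and Taylor's theorem now give

$$f(y)\le f(y)+f(2z-y)\le C_2(\delta^2\Lambda(x)+\delta^{\beta'}).\tag{7}$$

Take $C_1=2C_2$. Either $\delta^2\Lambda(x)\le\delta^{\beta'}$, or (7) with $y=x$ shows that the indicator in $r_\delta(x)$ equals one. This proves (6), and hence $S_j\to f$.

If $f(x)\ge b/2$, then (7) can hold only for boundedly many $j$. For those levels, use $f-S_j\le L$. This proves the last assertion. $\square$

**Lemma 5.** *For $0<\delta\le1$, we have $\|r_\delta\|_{p,\mathbb K}\le C\delta^\gamma$, where $\gamma=\min\{\beta,2+1/p\}$.*

*Proof.* Only the second term of $r_\delta$, for $\beta>2$, needs attention. If $\Lambda(x)>0$, consider the Euclidean ball about $x$ of radius $\rho=c\Lambda(x)^{1/(\beta'-2)}\le1$. For small $c$, the Hessian differs on this ball from its value at $x$ by at most $\Lambda(x)/2$. In some fixed direction, the second derivative of $f$ therefore has absolute value at least $\Lambda(x)/2$ throughout the ball.

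A function $g$ on an interval with $|g''|\ge u>0$ satisfies $|g|\le v$ only on a set of length at most $C\sqrt{v/u}$. On each chord in the chosen direction, the set $\{f\le C_1\delta^2\Lambda\}$ thus has length at most $C\delta$. The integral over the ball of the $p$th power of the second term of $r_\delta$ is at most

$$C\delta^{2p}\rho^{(\beta'-2)p}\min\{\delta/\rho,1\}\rho^d\le C\delta^{\gamma p}\rho^d .$$

Here we used $\min\{\delta/\rho,1\}\le(\delta/\rho)^{(\gamma-2)p}$ and $\gamma\le\beta'$. By the Vitali covering lemma, countably many of these balls cover $\mathbb K\cap\{\Lambda>0\}$ and have disjoint concentric fifths. Their radii satisfy $\sum\rho^d\le C$, and the result follows. $\square$

### 2.3 Convergence in $\mathcal L_p$

We now prove the $\mathcal L_p$ bounds of Theorem 2. Put $\gamma=\beta$ in Part (a) and $\gamma=\min\{\beta,2+1/p\}$ in Part (b).

In Part (b), use the decomposition of Lemma 4 and put $\tilde f=f$. Every B-spline that occurs is supported in $\mathbb X$. By Lemmas 4 and 5, $\|f-S_j\|_p$ and $\|f_j\|_p$ are at most $C2^{-j\gamma}$.

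In Part (a), we first modify the decomposition. Choose $j_0$, uniformly over $\mathcal F_b$, so that every B-spline of level at least $j_0$ whose support meets $\mathbb X$ is supported in $\mathbb K_0\cap\{f\ge b/2\}$. Require also that some $B_{j_0,k_0}$ is supported in $\mathbb K_0\setminus\mathbb X$. Merge the levels up to $j_0$ into level $j_0$ by refinement. Delete all B-splines whose supports miss $\mathbb X$, and restore the lost mass with a multiple of $B_{j_0,k_0}$.

This yields a PDF $\tilde f$ that equals $f$ on $\mathbb X$. We keep the notation $f_j$, $a_{j,k}$, and $S_j$ for its decomposition. The last assertion of Lemma 4, evaluated at the centers of the B-splines, shows that $a_{j,k}\le C2^{-j\beta}$.

To apply Lemma 3, we make the B-splines strictly positive. For $0<t\le1$, define

$$P(x)=\prod_i(1+x_i^2)^{-1},\qquad B^t(x)=\prod_i\big[B_1(x_i)+t^{\ell-1}(1+x_i^2)^{-1}\big].$$

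Then $B^t\le CP$ and $0\le B^t-B\le Ct^MP$.

With $\varrho(u)=(\ell/2-|u|)_+$, we have $B_1\asymp\varrho^{\ell-1}$ and $|B_1^{(k)}|\le C\varrho^{\ell-1-k}$ for $k\le m$. Each factor of $B^t$ is thus comparable to $(\varrho(u)+t)^{\ell-1}(1+u^2)^{-1}$. Its $k$th derivative is bounded by $Ct^{-k}$ times the factor, and the ratio of its values at $u$ and $v$ is at most $C(1+|u-v|/t)^{\ell+1}$. By Lemma 1, $B^t$ is $ct$-regular for some $c\le s_0$.

Let $J=\lfloor\log_2\omega\rfloor$. For each nonzero level $j\le J$, put $t_j=(2^j/\omega)^{1/2}$ and

$$F_j(x)=\sum_ka_{j,k}B^{t_j}(2^jx-k),\qquad P_j(x)=\sum_ka_{j,k}P(2^jx-k).$$

The function $F_j$ is regular at the scale $ct_j2^{-j}=c/(\omega t_j)$. Lemma 3 supplies $G_j\in\mathcal C_n$ and a function, now denoted by $\xi_j$, with $[\mathbb E\,\xi_j(x)^q]^{1/q}\le Ct_j^M$ on $\mathbb K_0$. Outside $\mathbb K_0$, we have $f_j=0$ and $0\le G_j\le F_j\le Ct_j^MP_j$. Hence $G=\sum_{j\le J}G_j$ satisfies

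$$|\tilde f-G|\le(\tilde f-S_J)+C\sum_{j\le J}(t_j^M+\xi_j1_{\mathbb K_0})P_j .\tag{8}$$

In Part (b), let $\Xi$ be the right-hand side of (8). Since $\sum_kP(\cdot-k)\le C$, Jensen's inequality gives

$$\|P_j\|_p^p\le C2^{-jd}\sum_ka_{j,k}^p\le C\|f_j\|_p^p\le C2^{-j\gamma p}.$$

The same argument with $p=1$ gives an exponent that is at least $\gamma$.

In Part (a), only indices with $\|k\|\le C2^j$ occur, so $P_j\le C2^{-j\beta}P$ and $\tilde f-S_J\le C\omega^{-\beta}P$. Let $\Xi$ be the right-hand side of (8) after these substitutions. It does not depend on $f$.

In both cases, Minkowski's integral inequality gives, for $q\ge p$,

$$\big[\mathbb E(\|\Xi\|_1+\|\Xi\|_p)^q\big]^{1/q}\le C\omega^{-\gamma}+C\sum_{j\le J}(2^j/\omega)^{M/2}2^{-j\gamma}\le C\omega^{-\gamma},\tag{9}$$

because $M/2>\gamma$.

It remains to normalize. If $\|\Xi\|_1\le1/2$, then $G/\int G$ has weights in $\mathbb S_n$ and lies within $C(\|\Xi\|_1+\|\Xi\|_p)$ of $\tilde f$ in $\mathcal L_p$. By (9), the opposite event has probability at most $C\omega^{-q\gamma}$. On that event, any mixture has error at most $C\omega^d$. Taking $q\gamma\ge p(d+\gamma)$ proves both $\mathcal L_p$ bounds. $\square$

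The next corollary returns to the setting of Theorem 1, in which the target is any continuous function and the weights are real.

**Corollary 1.** *For suitable $\lambda$ and $\omega_0$, let $\omega\ge\omega_0$ and $n\ge\lambda\omega^d$. Then*

$$\Big[\mathbb E\inf_{\alpha\in\mathbb R^n}\|f-f_\alpha\|_{p,\mathbb X}^p\Big]^{1/p}\le C\|f\|_{(\beta)}\,\omega^{-\beta}.$$

*For every continuous $f$, the left-hand side is at most $C[\varpi(1/\omega)+\|f\|_{\infty,\mathbb K}/\omega]$, where $\varpi$ is the modulus of continuity of $f$ on $\mathbb K$.*

*Proof.* Let $\zeta\ge0$ be a smooth function that equals one on $\mathbb X$ and is supported in $\mathbb K_0$. If $\|f\|_{(\beta)}\le1$, then $\zeta(f+2)$ and $2\zeta$ are bounded multiples of members of a fixed class $\mathcal F_b$. Their difference equals $f$ on $\mathbb X$, which proves the first claim. For the second, mollify $f$ at scale $1/\omega$, multiply by $\zeta$, and apply the first claim with $\beta=1$. $\square$

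### 2.4 Kullback-Leibler Divergence

For $u\ge0$ and $v>0$, we have

$$(\sqrt u-\sqrt v)^2\le u\log\frac uv-u+v\le\frac{4(u-v)^2}{\max\{u,v\}}\Big(1+\log_+\frac uv\Big).\tag{10}$$

To check this when $u>0$, put $t=v/u$. The first inequality is $\log\sqrt t\le\sqrt t-1$. For the second, bound $t-1-\log t$ by $\log(1/t)$ on $(0,1/2]$, by $(t-1)^2$ on $[1/2,2]$, and by $t-1$ on $[2,\infty)$.

We control the logarithm in (10) with components that cover $\mathbb X$. Choose $c_0\in(0,1]$ such that $\phi\ge\phi(0)/2$ on $[-2c_0,2c_0]$ and $\mathbb X+[-c_0,c_0]^d\subset\mathbb K_0$. Let $\mathcal Q$ be the set of grid cubes of side $c_0/\omega$ that meet $\mathbb X$, and choose $x_Q\in Q\cap\mathbb X$. For $0\le i\le J$, say that a component has *rank $i$* for $Q$ if its parameters satisfy

$$W\in(2^{-i-1}\omega,2^{-i}\omega]^d,\qquad\|Y-x_Q\|\le c_02^i/\omega .$$

Such a component is at least $c2^{-id}\omega^d$ on $Q$. These parameter sets are disjoint, and each has probability at least $p_0c_0^d\omega^{-d}$.

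Let $I_Q$ be the least rank that occurs, with $I_Q=\infty$ if none does, and let $\psi_Q$ be a component of that rank. Then $\mathbb P(I_Q\ge i)\le\exp(-\lambda p_0c_0^di)$ for $i\le J+1$. Let $\mathcal E$ be the event that every $I_Q$ is finite. For large $\lambda$,

$$\mathbb P(\mathcal E^c)\le C\omega^{-a},\qquad\mathbb E[1_{\mathcal E}I_Q^2]\le C.\tag{11}$$

*Proof of the KL bound in Part (a).* Let $g$ be a best mixture approximation to $f$ in $\mathcal L_4(\mathbb X)$. On $\mathcal E$, put

$$g'=(1-\tau)g+\frac{\tau}{|\mathcal Q|}\sum_Q\psi_Q,\qquad\tau=\omega^{-\beta-d}.$$

Then $g'\ge c\omega^{-\beta-2d}$ on $\mathbb X$, and $\|f-g'\|_{4,\mathbb X}\le e_{4,\mathbb X}(f)+C\omega^{-\beta}$. Apply (10) separately where $g'\ge b/2$ and where $g'<b/2$. On the latter set, $f-g'\ge b/2$. We obtain

$$\mathrm{KL}_{\mathbb X}(f,g')\le C\|f-g'\|_{4,\mathbb X}^2+C\|f-g'\|_{4,\mathbb X}^4\log\omega .$$

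The $\mathcal L_4$ bound of Part (a) finishes the proof. $\square$

*Proof of the KL bound in Part (b).* Use the construction of Section 2.3 with $p=1$ and $q\ge2$, so that $\gamma=\min\{\beta,3\}$. Put $D_Q=\sup_Q(f-G)_+$. We have $f-G\le f-S_J+\sum_j(F_j-G_j)$, and every $F_j-G_j$ is $c/\omega$-regular. By (2) and (6),

$$D_Q\le Cr_{2^{-J}}(x)+C\sum_{j\le J}\xi_j(x)P_j(x)\quad\text{for every }x\in Q .$$

Take root mean squares, integrate over $x\in Q$, and sum over $Q$. Lemma 5 and the calculation in (9) give

$$\sum_Q\omega^{-d}(\mathbb ED_Q^2)^{1/2}\le C\omega^{-\gamma}.\tag{12}$$

On $\mathcal E$, let $G'=G+\sum_Q\omega^{-d}D_Q\psi_Q$. On $Q$, we have $(f-G')_+\le D_Q$ and $G'\ge c2^{-dI_Q}(G+D_Q)\ge c2^{-dI_Q}f$. Thus (10) gives

$$\mathrm{KL}(f,G')\le4\|\Xi\|_1+C\sum_Q\omega^{-d}D_Q(1+I_Q).$$

By (9), (11), (12), and the Cauchy-Schwarz inequality, the expectation over $\mathcal E$ is at most $C\omega^{-\gamma}$. Finally, $t\mapsto\mathrm{KL}(f,tG')$ is minimized at $t=1/\int G'$, so normalization does not increase the divergence. $\square$

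Suppose now that $-\log\phi$ grows at most polynomially. On $\mathcal E^c$, use the single component $\psi_1$. Its divergence from the target is at most $C\omega^C+C\sum_j|\log W_{1j}|$, uniformly over either class. The second moment of this bound grows polynomially in $\omega$. Taking $a$ large in (11) and applying the Cauchy-Schwarz inequality makes its contribution negligible. This completes the proof of Theorem 2.

### 2.5 Lower Bounds

To prove Theorem 3, we place a fixed distribution on the targets and bound the average error for each fixed value of $Z_n$. Fubini's theorem then gives the result. By (10), lower bounds for $H^2_{\mathbb X}$ also hold for $\mathrm{KL}_{\mathbb X}$.

*The exponents involving $\beta$.* We use a standard sign-counting argument (cf. [14]). Fix two disjoint closed cubes in $\mathbb X$. Divide the first into $n'$ subcubes of side $h$ and centers $x_k$, where $n'\asymp n$ and $n'/n$ is sufficiently large.

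Let $\eta_0\ge0$ be a nonzero smooth even function supported in $(-1/2,1/2)^d$. Let $\eta_1$ be $\eta_0$ multiplied by the first coordinate, so that $\int\eta_1=0$ and $|\eta_1|\le\eta_0/2$. For $\sigma\in\{-1,1\}^{n'}$, put

$$f^\sigma(x)=g_0(x)+h^\beta\sum_k(\eta_0+\sigma_k\eta_1)\Big(\frac{x-x_k}h\Big).\tag{13}$$

For $\mathcal G$, take $g_0$ proportional to a fixed smooth PDF supported in the second cube. For $\mathcal F_b$, take it proportional to a normal PDF. Scale $g_0$ so that $\int f^\sigma=1$. These targets lie in the respective classes when $L$ is large and $b$ is small.

Let $\bar f$ be the average of the $f^\sigma$. As $\alpha$ varies, the vectors with coordinates $\int(f_\alpha-\bar f)\eta_1((\cdot-x_k)/h)$ lie in a linear space of dimension at most $n+1$. By Sauer's lemma, they have at most $(en'/(n+1))^{n+1}$ sign patterns, where zero counts as positive. By Hoeffding's inequality, a uniform $\sigma$ agrees with a given pattern in more than $3n'/4$ places with probability at most $e^{-n'/8}$. With probability at least $1/2$, therefore, every pattern differs from $\sigma$ in at least $n'/4$ places.

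On each subcube $Q$ where the signs differ,

$$ch^{\beta+d}\le\int_Q|f^\sigma-f_\alpha|\le H_Q^2(f^\sigma,f_\alpha)+2H_Q(f^\sigma,f_\alpha)\Big(\int_Qf^\sigma\Big)^{1/2}.$$

Summation gives an $\mathcal L_1(\mathbb X)$ error, and hence an $\mathcal L_p(\mathbb X)$ error, of at least $ch^\beta$. The integral $\int_Qf^\sigma$ is at most $Ch^d$ for $\mathcal F_b$ and $Ch^{\beta+d}$ for $\mathcal G$. Thus $H^2_{\mathbb X}$ is at least $ch^{2\beta}$ and $ch^\beta$, respectively. Here $h\asymp n^{-1/d}$.

*The exponents $2+1/p$ and $3$.* After a translation and dilation, assume that $[-4,4]^d\subset\mathbb X$. Let $\zeta\ge0$ be smooth, supported in $\mathbb X$, and equal to one on $[-3,3]^d$. Put $u(x)=x_1+\dots+x_d$. For $t$ uniform on $[-1/2,1/2]$, let $f^t$ be the PDF proportional to $(u-t)^2\zeta$. These targets lie in $\mathcal G$ for large $L$.

For small $h$ and $\eta$, define

$$A=\{x\in[-1,1]^d:|u(x)-t|\le h\},\qquad A'=\{x\in[-2,2]^d:|u(x)-t|\le\eta h\}.$$

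Then $\int_Af^t\ge ch^3$ and $\int_{A'}f^t\le C\eta^3h^3$. We show that $n$ components cannot reproduce this dip for most values of $t$.

Put $D=d+3$ and $\bar\phi(v)=(1+|v|)^{-D-2}$. For $|\tau|\le1$,

$$\phi(v+\tau)\le2^D\phi(v)+C|\tau|^D\bar\phi(v+\tau).\tag{14}$$

If $\tau v\ge0$, this follows from the hump shape. Otherwise, $\phi(v-k\tau)\le\phi(v)$ for every $k\ge0$. Then (14) follows by bounding the $D$th finite difference at $v+\tau,v,\dots,v-(D-1)\tau$ in terms of $\phi^{(D)}$.

Let $\rho_i=\max\{2h,\max_jW_{ij}^{-1}\}$, and let $\mathbf e$ be a coordinate direction in which $W_{ij}$ is smallest. Define $\bar\psi_i$ like $\psi_i$, with $\bar\phi$ in place of $\phi$. For $|\tau|\le2h$,

$$\psi_i(x)\le2^D\psi_i(x-\tau\mathbf e)+C(h/\rho_i)^D\bar\psi_i(x).$$

This follows from (14) if $\rho_i>2h$, and from $\phi\le C\bar\phi$ otherwise. For $x\in A$, average over the interval of length $2\eta h$ of values $\tau$ for which $x-\tau\mathbf e\in A'$. Integrating over $A$ and using the decay of $\bar\phi$, we find

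$$\int_A\psi_i\le\frac{2^D}\eta\int_{A'}\psi_i+C\epsilon_i,\qquad\epsilon_i=\Big(\frac h{\rho_i+\mathrm{dist}(Y_i,A)}\Big)^D .$$

Let $\alpha\in\mathbb S_n$ and $E=(\sqrt{f^t}-\sqrt{f_\alpha})^2$. Then $f^t\le2f_\alpha+2E$ and $f_\alpha\le2f^t+2E$. Fixing $\eta$ sufficiently small, we obtain

$$ch^3\le\int_{A\cup A'}E+\sum_i\alpha_i\epsilon_i .\tag{15}$$

Components with $\rho_i>1/2$ or $Y_i\notin[-2,2]^d$ contribute at most $Ch^D$ to the sum. Group the others by the integer $k\ge1$ with $2^kh\le\rho_i<2^{k+1}h$ and by the grid cube $Q$ of side $2^kh$ that contains $Y_i$. There are at most $n$ nonempty groups.

Each member of a group has mass at least $c$ in the concentric cube $3Q\subset[-3,3]^d$. On that cube,

$$\epsilon_i\le Cv_k(x),\qquad v_k(x)=\Big(\frac h{2^kh+|u(x)-t|}\Big)^D .$$

The group therefore contributes at most $C\int_{3Q}f_\alpha v_k\le C\int_{3Q}(f^t+E)v_k$. Moreover,

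$$\int_{-1/2}^{1/2}\int_{3Q}f^tv_k\,dx\,dt\le C(2^kh)^dh^D(2^kh)^{3-D}=Ch^{d+3}.$$

Put $v=1_{A\cup A'}+1_{[-3,3]^d}\sum_{k\ge1}v_k$. Then $v\le C$ and $\int v\le Ch$. Inequality (15) becomes

$$ch^3\le\int Ev+\Gamma(t),$$

where $\Gamma\ge0$ does not depend on $\alpha$ and has mean at most $Cnh^{d+3}$.

Take $h=c_1n^{-1/d}$ with $c_1$ small. By Markov's inequality, for at least half of the values of $t$, every $\alpha$ satisfies $\int Ev\ge ch^3$. This gives $H^2_{\mathbb X}(f^t,f_\alpha)\ge ch^3$. Since $E\le|f^t-f_\alpha|$, Hölder's inequality also gives

$$ch^3\le Ch^{1-1/p}\|f^t-f_\alpha\|_{p,\mathbb X}.$$

This completes the proof of Theorem 3. $\square$

## 3 Density Estimation

Let $X_1,\dots,X_N$ be independent observations from a PDF $f$, independent of $Z_n$. Let $\hat f=f_{\hat\alpha}$, where $\hat\alpha$ maximizes $\sum_k\log f_\alpha(X_k)$ over $\mathbb S_n$. Observations at which every component vanishes are omitted from the sum. This is the maximum likelihood estimator for which [18] derives an expectation-maximization algorithm.

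Risk bounds for convex hulls of known PDFs are given in [1], with a logarithmic factor, and in [4], without one, for estimators based on tests. We combine the first-order condition for maximum likelihood over a convex model, which is also used in [1], with the following covering theorem.

**Lemma 6** ([4, Thm. 3]). *There are universal constants $K_1,K_2>1$ with the following property. Every compact convex subset of $[0,\infty)^n$ contains a set of at most $K_2^n$ points $\bar\alpha$ such that each of its elements is coordinatewise at most $K_1\bar\alpha$ for one of these points.*

**Proposition 1.** *For any fixed PDFs $\psi_1,\dots,\psi_n$ and $f$, and a universal constant $C$,*

$$\mathbb EH^2(f,\hat f)\le C\Big[\inf_{\alpha\in\mathbb S_n}H^2(f,f_\alpha)+\frac nN\Big].$$

*Proof.* Let $g$ be a mixture with strictly positive weights, and put $h=H(f,g)$. Such mixtures approach the infimum. Write $\mathsf P$ and $\mathsf P_N$ for the true and empirical laws. On $\{g>0\}$, define $T_\alpha=(f_\alpha-g)/(f_\alpha+g)$, and put $T_\alpha=0$ elsewhere. The function

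$$\Delta^2(\alpha)=\int T_\alpha^2(f_\alpha+g)$$

is continuous and convex, and it dominates $H^2(f_\alpha,g)$.

The first-order condition at $\hat\alpha$ gives $\sum_k[g(X_k)/\hat f(X_k)-1]\le0$, over the retained observations. Since $(1-t)/(1+t)\ge(1-t)/2$ for $t\ge0$, we have $\mathsf P_NT_{\hat\alpha}\ge0$. On the other hand, $\int T_\alpha g=-\Delta^2(\alpha)/2$. Writing $f-g=(\sqrt f-\sqrt g)^2+2\sqrt g(\sqrt f-\sqrt g)$ gives

$$\mathsf PT_\alpha\le-\Delta^2(\alpha)/2+h^2+2h\Delta(\alpha).$$

Let $r\ge C_0(h+\sqrt{n/N})$, with $C_0$ large. It follows that

$$r\le\Delta(\hat\alpha)\le2r\quad\Longrightarrow\quad(\mathsf P_N-\mathsf P)T_{\hat\alpha}\ge r^2/4 .\tag{16}$$

Apply Lemma 6 to $\{\alpha\in\mathbb S_n:\Delta(\alpha)\le2r\}$. Fix a point $\bar\alpha$ of the cover, and consider those $\alpha$ in this set with $\alpha\le K_1\bar\alpha$. Let $A=\{f_{\bar\alpha}>2^{11}g\}$. Since $T_{\bar\alpha}\ge1/2$ on $A$, we have $\int_Af_{\bar\alpha}\le16r^2$. Hence

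$$\mathsf P(A)\le2\int_Ag+2h^2\le r^2/32 .$$

By Chernoff's bound, outside an event of probability $e^{-cNr^2}$, all these $\alpha$ satisfy

$$|(\mathsf P_N-\mathsf P)(T_\alpha1_A)|\le\mathsf P_N(A)+\mathsf P(A)<r^2/8 .$$

The functions $u_\alpha=(f_\alpha/g-1)1_{A^c\cap\{g>0\}}$ lie in a linear space of dimension at most $n$ and take values in $[-1,2^{11}K_1]$. We have $T_\alpha1_{A^c}=u_\alpha/(2+u_\alpha)$, which is a $2$-Lipschitz function of $u_\alpha$. Also $|u_\alpha|\le C|T_\alpha|$, so

$$\mathsf Pu_\alpha^2\le2\int u_\alpha^2g+Ch^2\le Cr^2 .$$

Let $S=\sup_\alpha|(\mathsf P_N-\mathsf P)(T_\alpha1_{A^c})|$. Symmetrization, the contraction principle [3, Ch. 11], and expansion of $u_\alpha$ in an $\mathcal L_2(\mathsf P)$-orthonormal basis give $\mathbb ES\le Cr\sqrt{n/N}$. The functions in this supremum are bounded by one and have variances at most $Cr^2$. Bousquet's inequality [3, Thm. 12.5] therefore gives

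$$S\le2\mathbb ES+Cr\sqrt{x/N}+Cx/N$$

with probability at least $1-e^{-x}$. With $x=cNr^2$, for small $c$ and large $C_0$, the right-hand side is less than $r^2/8$.

By (16) and a union bound over the cover,

$$\mathbb P(r\le\Delta(\hat\alpha)\le2r)\le2K_2^ne^{-cNr^2}\le2e^{-cNr^2/2}.$$

Summing over dyadic values of $r$ gives $\mathbb E\Delta^2(\hat\alpha)\le C(h^2+n/N)$. The triangle inequality for $H$ finishes the proof. $\square$

**Corollary 2.** *Use scheme (1) with $n\asymp N^{d/(\gamma+d)}$ and $\omega=(n/\lambda)^{1/d}$, where $\lambda$ is a sufficiently large constant. The squared Hellinger risk of the maximum likelihood estimator, averaged over the data and $Z_n$, is at most $CN^{-\gamma/(\gamma+d)}$ in each of the following cases.*

*(a) The target is a member of $\mathcal F_b$ conditioned on $\mathbb X$, the components are also conditioned on $\mathbb X$, and $\gamma=2\beta$. Components with no mass on $\mathbb X$ are discarded, and an arbitrary PDF is returned if none remains.*

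*(b) The target lies in $\mathcal G$, and $\gamma=\min\{\beta,3\}$.*

*Proof.* In Case (b), use $H^2(f,g)\le\|f-g\|_1$. In Case (a), use $H_{\mathbb X}^2(f,g)\le b^{-1}\|f-g\|_{2,\mathbb X}^2$. The squared Hellinger distance between the conditioned PDFs is at most $4H^2_{\mathbb X}(f,g)/\int_{\mathbb X}f$, and this bound also covers an arbitrary output when $\int_{\mathbb X}g=0$. In both cases, Theorem 2 and Proposition 1 bound the risk by $C(n^{-\gamma/d}+n/N)$. $\square$

These are the classical minimax rates in Case (a) for every $\beta$, and in Case (b) for $\beta\le3$ (cf. [2]). The matching lower bounds follow from Assouad's lemma applied to (13) with $h\asymp N^{-1/(\gamma+d)}$. Targets that differ in one sign are then at squared Hellinger distance of order $h^{\gamma+d}\asymp1/N$.

## 4 Conclusions

For smooth, rapidly decreasing hump-shaped kernels, the universal approximation theorem of [18] can be replaced by matching upper and lower bounds in $\mathcal L_p$ and in KL divergence. Independent sampling of locations and inverse scales is as accurate, up to constants, as any choice made without knowledge of the target. Restricting the weights to the simplex costs nothing in rate when the target is bounded below. When the target may vanish, it caps the exponents at $2+1/p$ and $3$. Maximum likelihood estimation inherits the corresponding statistical rates without logarithmic factors.

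Several questions remain. The proof gives a large value of $\lambda$, and its smallest admissible value is unknown. Rough kernels, kernels with polynomial tails, and the uniform norm are not covered by our bounds. Finally, the choice of $n$ in Corollary 2 uses $\beta$, and a data-driven choice would be desirable.

## References

[1] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Annals of Statistics*, 46, 2018.

[2] L. Birgé. On estimating a density using Hellinger distance and some other strange facts. *Probability Theory and Related Fields*, 71, 1986.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

[5] C. de Boor and J. W. Daniel. Splines with nonnegative B-spline coefficients. *Mathematics of Computation*, 28:565–568, 1974.

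[6] C. de Boor and G. J. Fix. Spline approximation by quasiinterpolants. *Journal of Approximation Theory*, 8:19–45, 1973.

[7] M. S. Floater and A. Iske. Multistep scattered data interpolation using compactly supported radial basis functions. *Journal of Computational and Applied Mathematics*, 73, 1996.

[8] Z. Fu and Y. Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.

[9] L. Gonon, L. Grigoryeva, and J.-P. Ortega. Approximation bounds for random neural networks and reservoir systems. arXiv:2002.05933.

[10] T. Hangelbroek and A. Ron. Nonlinear approximation using Gaussian kernels. *Journal of Functional Analysis*, 259, 2010.

[11] S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.

[12] B. Igelnik and Y.-H. Pao. Stochastic choice of basis functions in adaptive function approximation and the functional-link net. *IEEE Transactions on Neural Networks*, 6, 1995.

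[13] W. Kruijer, J. Rousseau, and A. van der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics*, 4, 2010.

[14] V. Maiorov and J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. *Constructive Approximation*, 15, 1999.

[15] D. Needell, A. A. Nelson, R. Saab, P. Salanevich, and O. Schavemaker. Random vector functional link networks for function approximation on manifolds. arXiv:2007.15776.

[16] S. Neumayer, M. Schäfer, and T. Ullrich. Random nodes with positive weights: Richter-Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

[17] H. D. Nguyen, T. Nguyen, J. Westerhout, and X. Guo. Approximation rates for finite mixtures of location-scale models and fast least-squares estimators. arXiv:2508.10612.

[18] H. D. Nguyen, D. Wang, and G. J. McLachlan. Randomized mixture models for probability density approximation and estimation. arXiv:1804.08341.

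[19] W. Shen, S. T. Tokdar, and S. Ghosal. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, 100, 2013.
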